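\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{step}{Step}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\hs}{\mathcal H}
\newcommand{\LL}{\mathbb L}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ent}[2]{D(#1\|#2)}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title[Superadditivity of relative entropy for conformal vacua]{Superadditivity of quantum relative entropy for conformal vacua in one space dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\omega$ be the vacuum of a chiral or two-dimensional conformal net whose conformal Hamiltonian has discrete spectrum with finite multiplicities, and let $\lambda$ be the lowest nonzero scaling dimension. For two intervals $A,B$ at conformal distance $\ell>0$, we study the best constant $\alpha(\ell)$ such that $\alpha(\ell)\ent{\rho_{AB}}{\omega_{AB}}\ge\ent{\rho_A}{\omega_A}+\ent{\rho_B}{\omega_B}$ for all normal states $\rho_{AB}$. The bound of Capel, Lucia and Pérez-García is infinite here at every distance. We prove that $\alpha(\ell)<2$ for all $\ell>0$, and that $\alpha(\ell)\le1+C_\mu e^{-\mu\ell}$ whenever $0<\mu\le\lambda$ and $\mu<1/2$. If $\lambda<1/2$ and the partition function is finite at some temperature, as for the critical Ising model, then $\alpha(\ell)-1$ is exactly of order $e^{-\lambda\ell}$ as $\ell\to\infty$. The main ingredient is a hypercontractivity theorem for the dilation semigroup of these theories, which also yields a modified logarithmic Sobolev inequality.
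\end{abstract}

\maketitle

\section{Introduction and notation}

Given a bipartite reference state $\sigma_{AB}$, consider the inequality
\begin{equation}\label{eq:super}
\alpha\,\ent{\rho_{AB}}{\sigma_{AB}}\ge\ent{\rho_A}{\sigma_A}+\ent{\rho_B}{\sigma_B}\qquad\text{for all }\rho_{AB}.
\end{equation}
It holds with $\alpha=1$ if $\sigma_{AB}$ is a product, and always with $\alpha=2$, by data processing. Extending classical results \cite{cesi,dpp}, Capel, Lucia and Pérez-García \cite{clp} proved it in finite dimensions with
\begin{equation}\label{eq:clp}
\alpha=1+2\norm{(\sigma_A\otimes\sigma_B)^{-1/2}\sigma_{AB}(\sigma_A\otimes\sigma_B)^{-1/2}-1}_\infty .
\end{equation}
Their purpose was to turn decay of correlations in many body systems into entropy inequalities, and eventually into logarithmic Sobolev inequalities. For Gibbs states at high temperature, and at any positive temperature on a chain, such inequalities are now available \cite{cps,ggw,cdl}; see \cite{survey} for a review.

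Here we treat the opposite regime: the ground state of a critical system, in its continuum description as the vacuum $\omega$ of a conformal field theory. Correlations decay as a power of the distance, and the constant \eqref{eq:clp} is infinite however far apart the regions are (Remark \ref{rem:infinite}). Bounds that depend on a dimension or an index, such as those of \cite{gr}, do not apply either. Exact strong superadditivity is known for regions bounded by cuts of a common null plane, where the vacuum is a Markov state \cite{ctt}, but two disjoint intervals are not of this kind. We show that \eqref{eq:super} nevertheless holds for them with $\alpha$ close to $1$.

By a \emph{conformal field theory} we mean a nontrivial diffeomorphism covariant local net, in its vacuum representation, which is either chiral \cite{gf,ht} or two-dimensional \cite{kl}, and \emph{whose conformal Hamiltonian $H$ has discrete spectrum with finite multiplicities}. Thus $H=L_0$ or $H=L_0+\bar L_0$. We denote by $\lambda$ the smallest nonzero eigenvalue of $H$. Rationality is not assumed.

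Each interval $I$ of the circle $\R\cup\{\infty\}$ carries a von Neumann algebra $\A(I)$. Write $I_r=(-r,r)$, and $I'$ for the interior of the complement of $I$. Two intervals $A,B$ with disjoint closures can be moved by a Möbius map to $I_{e^{-\ell}}$ and $I_1'$ for a unique $\ell>0$, their \emph{conformal distance}. For bounded intervals at distance $d$ on the line,
\[
\cosh^2(\ell/2)=\frac{(|A|+d)(|B|+d)}{|A|\,|B|}.
\]
Let $\alpha(\ell)$ be the smallest constant such that
\[
\alpha(\ell)\,\ent{\rho_{AB}}{\omega_{AB}}\ge\ent{\rho_A}{\omega_A}+\ent{\rho_B}{\omega_B}
\]
for every normal state $\rho_{AB}$ on $\A(A)\vee\A(B)$. Subscripts denote restrictions.

\begin{theorem}\label{thm:main}
Consider a conformal field theory in the above sense.
\begin{enumerate}
\item There is $\kappa>0$, and for each $0<\mu\le\lambda$ with $\mu<1/2$ there is $C_\mu<\infty$, such that
\[
\alpha(\ell)\le1+\min\{e^{-\kappa\ell},\,C_\mu e^{-\mu\ell}\}\qquad\text{for all }\ell>0 .
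\]
\item If $e^{-sH}$ is trace class for some $s>0$, then $\liminf_{\ell\to\infty}e^{\lambda\ell}(\alpha(\ell)-1)>0$.
\end{enumerate}
In particular, if $\lambda<1/2$ and the trace condition holds, then $\alpha(\ell)-1\asymp e^{-\lambda\ell}$ as $\ell\to\infty$.
\end{theorem}

For the two-dimensional Ising theory $\lambda=1/8$, so two unit intervals at distance $d$ have $\alpha-1\asymp d^{-1/4}$. The worst violation of superadditivity, over states of arbitrarily high energy, is then of the order of the spin two-point function.

The upper bound comes from a second result. Let $M=\A(I_1)$, and let $\Phi_s:M\to\A(I_{e^{-s}})\subset M$ be the endomorphism induced by the dilation $\delta_s(x)=e^{-s}x$, $s\ge0$. These maps form a quantum Markov semigroup. The norms $\norm{\cdot}_q$ below are the $\omega$-weighted $L^q$ norms, recalled in Section \ref{sec:notation}.

\begin{theorem}\label{thm:hyper}
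Consider a conformal field theory in the above sense, and let $0<\mu\le\lambda$, $\mu<1/2$. The constants of Theorem \ref{thm:main} can be chosen so that, with $q(s)=1+\max\{e^{2\kappa s},C_\mu^{-1}e^{2\mu s}\}$, the following hold for all $s\ge0$.
\begin{enumerate}
\item \textbf{Hypercontractivity.} $\norm{\Phi_s(a)}_{q(s)}\le\norm a_2$ for every $a\in M$.
\item \textbf{Entropy decay.} For every normal state $\rho$ on $M$,
\[
\ent{\rho\circ\Phi_s}{\omega}\le\min\{e^{-\kappa s},\,2C_\mu e^{-2\mu s}\}\,\ent\rho\omega .
\]
\end{enumerate}
\end{theorem}

The first part is an analogue, for interacting theories, of Nelson's theorem for the free field \cite{nelson}. The second is a modified logarithmic Sobolev inequality in integrated form. It says that restriction to a smaller interval obeys a strong data processing inequality.

The closest earlier work on the field theory side is that of Buchholz, D'Antoni and Longo \cite{bdl}. They proved a formula of Schroer and Wiesbrock which identifies $\Phi_s$ on $L^2$ with $e^{-sH}$, and deduced nuclearity properties. Their estimates do not raise the integrability exponent. Upper bounds on vacuum relative entropy in terms of energy were obtained for localized and approximately localized states in \cite{longo,hl}. For probability distributions, the equivalence between \eqref{eq:super} and hypercontractivity is classical \cite{ag,cc}. Quantum dual forms of \eqref{eq:super} appear in \cite{bsw}, and quantum entropy contraction is derived from hypercontractivity in \cite{gw}. Other borrowed ideas are credited where they are used.

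\subsection{Notation}\label{sec:notation}

Inner products $(\cdot,\cdot)$ are linear in the second variable. We write $\omega_\psi=(\psi,\cdot\,\psi)$, and $X[\psi]$ for the quadratic form of a self-adjoint operator $X$. The exponent conjugate to $p$ is $p'$. Constants $C$ may change from line to line and may depend on the theory.

Let $N$ be a von Neumann algebra with a faithful normal state $\omega$. We use the Haagerup spaces $L^p(N)$, with their functional $\tr$ and Hölder's inequality \cite{px}. Normal functionals are identified with their densities in $L^1(N)$, and the density of $\omega$ is called $\sigma$. The standard Hilbert space is $L^2(N)$, with $\Omega=\sigma^{1/2}$. For a vector $\psi$ we put $\hat\psi=(\psi\psi^*)^{1/2}$. This is the positive vector that defines the same functional on $N$, and $\psi=v\hat\psi$ for a partial isometry $v\in N'$. The Powers--Størmer inequality reads $\norm{\hat\psi-\hat\phi}^2\le\norm{(\omega_\psi-\omega_\phi)|_N}$.

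The weighted norms and pairing on $N$ are
\[
\norm a_p=\norm{\sigma^{1/2p}a\,\sigma^{1/2p}}_{L^p},\qquad\langle a,b\rangle=\tr[\sigma^{1/2}a\,\sigma^{1/2}b].
\]
Identifying $a$ with $\sigma^{1/2}a\sigma^{1/2}$, the completions are the nested spaces $\LL^p=\sigma^{1/2p'}L^p\sigma^{1/2p'}$. They form a complex interpolation scale between $\LL^1=N_*$ and $\LL^\infty=N$, and $\LL^{p'}$ is dual to $\LL^p$ for $p<\infty$. Likewise, the spaces $\sigma^{1/2-1/r}L^r$, $2\le r\le\infty$, form a complex interpolation scale between $L^2(N)$ and $N'\Omega$ \cite{kosaki}. We identify $\LL^2$ with the Hilbert space through $a\mapsto\Delta^{1/4}a\Omega$, where $\Delta$ is the modular operator.

\subsection{Conformal nets}

We parametrize the circle by $x=\tan(\theta/2)$. A smooth real function $g(\theta)$ stands for the vector field $g\,\partial_\theta$, so $(\gamma_*g)\circ\gamma=\gamma'g$ for a diffeomorphism $\gamma$. The field $\partial_x$ corresponds to $1+\cos\theta$.

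For a two-dimensional net, $\A(I)$ is the algebra of the double cone over the interval $I$ of the time-zero circle. A diffeomorphism of this circle acts on both light-ray coordinates. The energy density is $T(g)=T_L(g)+T_R(g(-\,\cdot))$, and $c=c_L+c_R$. With these conventions the following known facts hold for both kinds of net. Apart from the discreteness of the spectrum, they are all that we use.

\begin{prop}[Properties of conformal nets]\label{prop:net}
Let $\Omega\in\hs$ be the vacuum vector, and let $\Delta,J$ be the modular operator and conjugation of $(M,\Omega)$.
\begin{enumerate}
\item \textbf{Locality.} The algebras $\A(I)$ are infinite dimensional factors, increasing in $I$, with $\A(I')=\A(I)'$. The vector $\Omega$ is cyclic and separating for each of them. Moreover, $H\ge0$ and $\ker H=\mathbb C\Omega$.

\item \textbf{Covariance.} A projective representation $U$ of the orientation preserving diffeomorphisms satisfies $U(\gamma)\A(I)U(\gamma)^*=\A(\gamma I)$. If $\gamma$ is the identity on $I'$, then $U(\gamma)\in\A(I)$. Möbius maps fix $\Omega$, and $\Phi_s=\operatorname{Ad}U(\delta_s)$.

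\item \textbf{Energy density.} The operators $T(g)$ are linear in $g$ and essentially self-adjoint on the $U$-invariant domain $\mathcal D=\bigcap_n\operatorname{dom}H^n$. One has $T(1)=H$, $\norm{T(g)\psi}\le C_g\norm{(H+1)\psi}$, and
\[
U(\gamma)T(g)U(\gamma)^*=T(\gamma_*g)+r(\gamma,g).
\]
The Schwarzian term $r(\gamma,g)\in\R$ is linear in $g$ and vanishes for Möbius maps. For $g>0$, integration by parts puts it in the form
\[
r(\gamma,g)=\beta(\gamma_*g)-\beta(g),\qquad\beta(g)=\frac c{48\pi}\int\Big(\frac{g'^2}g-g\Big)d\theta .
\]

\item \textbf{Modular structure.} $\Delta=e^{-2\pi T(\cos\theta)}$ and $J\A(I_r)J=\A(I_{1/r}')$. The operators $H$ and $T(\cos\theta)$ are the generators $L_0$ and $(L_1+L_{-1})/2$ of a unitary representation of the universal cover of $SL_2(\R)$. The operators $P=T(1+\cos\theta)$ and $P_\pm=T(1\pm\sin\theta)$ are positive.

\item \textbf{Markov semigroups.} For $a\in M$ and $s\ge0$,
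\[
\Delta^{1/4}\Phi_s(a)\Omega=e^{-sH}\Delta^{1/4}a\Omega .
\]
The same identity relates $e^{-sP_\pm}$ to the endomorphisms of $M$ induced by the parabolic Möbius semigroups that fix one endpoint of $I_1$ and map $I_1$ into itself.
\end{enumerate}
\end{prop}

For (1), (2) and (4) see \cite{gf,bgl,kl}, and for (3) see \cite{goodman,fh}. Property (5) is \cite[Theorem 2.3 and Proposition 3.2]{bdl}. Properties (3) and (5) are statements about positive energy representations, and in the two-dimensional case they are applied to the two commuting chiral representations. Form inequalities between operators $T(g)$ extend by continuity from $\mathcal D$ to the form domain of $H$.

By (5), $\Phi_s$ is symmetric for $\langle\cdot,\cdot\rangle$. It is therefore a positive contraction on every $\LL^p$, strongly continuous in $s$ for $p<\infty$. It acts as $e^{-sH}$ on $\LL^2$ and as $\rho\mapsto\rho\circ\Phi_s$ on $\LL^1$.

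\subsection{Relative entropy}

We use Araki's relative entropy. It is convex and lower semicontinuous, decreases under restriction, and satisfies Pinsker's inequality \cite{op}. Call a state $\rho$ on $N$ \emph{regular} if $C^{-1}\omega\le\rho\le C\omega$ for some $C$.

\begin{prop}[\cite{op,djp,takesaki}]\label{prop:entropy}
Let $\omega$ be a faithful normal state on $N$.
\begin{enumerate}
\item \textbf{Cocycles.} If $\rho$ is regular, the Connes cocycle extends to a bounded function $w(z)=\sigma^{-z}\rho^z\in N$ on $|\re z|\le1/2$, weakly continuous there, analytic in the interior and unitary for imaginary $z$. The same holds for $w(z)^{-1}$, and $\rho(w'(0))=\ent\rho\omega$.

\item \textbf{Perturbed states.} For $h=h^*\in N$, the supremum $\mathcal F(h)=\sup_\rho\,[\rho(h)-\ent\rho\omega]$ is attained at a unique state $\rho_h$, which is regular if $h$ is entire for the modular group. If a bounded sequence $h_n$ converges strongly to $h$, then $\mathcal F(h_n)\to\mathcal F(h)$ and $\rho_{h_n}\to\rho_h$ in norm.

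\item \textbf{Second order.} If $\omega(h)=0$, then $\mathcal F(th)=\frac{t^2}2V_\omega(h)+O(t^3)$, where $V_\omega(h)=\int_0^1\norm{\Delta^{u/2}h\Omega}^2\,du$.
\end{enumerate}
\end{prop}

\begin{lemma}\label{lem:approx}
Every normal state $\rho$ with $\ent\rho\omega<\infty$ is a norm limit of regular states $\rho_n$ with $\limsup_n\ent{\rho_n}\omega\le\ent\rho\omega$.
\end{lemma}

\begin{proof}
Let $D_0$ be the convex function equal to $\ent\cdot\omega$ on regular states and to $+\infty$ on all other Hermitian normal functionals. Given $h=h^*$, let $h_n\to h$ be its Gaussian averages over the modular group. Then
\[
\rho_{h_n}(h)-D_0(\rho_{h_n})=\mathcal F(h_n)+\rho_{h_n}(h-h_n)\longrightarrow\mathcal F(h).
\]
So the Legendre transform of $D_0$ is $\mathcal F$. By the Fenchel--Moreau theorem, the lower semicontinuous hull of $D_0$ at $\rho$ is $\sup_h[\rho(h)-\mathcal F(h)]\le\ent\rho\omega$.
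\end{proof}

\section{Proof of main results}

The proof has seven steps. Steps \ref{step:energy} and \ref{step:small} show that a state of energy $E$ looks like the vacuum on intervals much shorter than $1/E$. In Step \ref{step:nash} we magnify such an interval with a diffeomorphism, at an additional energy cost of order $\log^2E$, and obtain an inequality of Nash type. Steps \ref{step:bounded} and \ref{step:contract} turn it into hypercontractivity, and Step \ref{step:entropy} passes to entropies. Step \ref{step:lower} is the lower bound.

We begin with the quantum energy inequality of Fewster and Hollands \cite{fh}, in the form that we need. For $g>0$ put $\mathcal I(g)=\int g'^2/g\,d\theta$.

\begin{lemma}\label{lem:qei}
For $g>0$ and every diffeomorphism $\gamma$,
\[
T(g)\ge-\frac c{48\pi}\mathcal I(g),\qquad r(\gamma,g)\le\frac c{48\pi}\Big(\mathcal I(\gamma_*g)+\int g\,d\theta\Big).
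\]
For $g\ge0$ the same bounds hold with $\mathcal I(f)$ replaced by $4\pi\norm{f''}_\infty$.
\end{lemma}

\begin{proof}
If $g>0$, then $g=\eta_*m$ for some diffeomorphism $\eta$, where the constant $m$ is the harmonic mean of $g$. Hence $0\le mU(\eta)HU(\eta)^*=T(g)+\beta(g)-\beta(m)$. The first bound follows because $2\pi m\le\int g$. The second is immediate from the formula for $r$. For $g\ge0$, apply these bounds to $g+\eps$, use that $f'^2\le2\norm{f''}_\infty f$ for $f\ge0$, and let $\eps\to0$.
\end{proof}

The first step bounds the conformal energy of $\hat\psi$, formed with respect to $M$, by the translation energy of $\psi$. The latter gives no weight to the point $\infty$. We exploit the freedom to change $\psi$ by unitaries of $M'$, as is done with different unitaries in \cite{cf}.

\begin{step}\label{step:energy}
Every unit vector $\psi$ with $H[\psi]<\infty$ satisfies $H[\hat\psi]\le C(P[\psi]+1)$.
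\end{step}

\begin{proof}
Since $\psi\mapsto\hat\psi$ is continuous and $H[\cdot]$ is lower semicontinuous, we may assume $\psi\in\mathcal D$.

We first recall the Beurling--Deny argument (cf.\ \cite{cipriani}). By Proposition \ref{prop:net}(5), $S=e^{-sP_\pm}$ is completely positive on $L^2(M)$. For $\phi\in L^2(M)$, the two matrices
\[
\begin{pmatrix}|\phi^*|&\phi\\ \phi^*&|\phi|\end{pmatrix},\qquad\begin{pmatrix}|\phi^*|&-\phi\\ -\phi^*&|\phi|\end{pmatrix}
\]
are positive. Applying $S$ to one and pairing with the other gives $S[|\phi^*|]+S[|\phi|]\ge2S[\phi]$. Subtract this from $2\norm\phi^2$, divide by $s$ and let $s\to0$, to get $P_\pm[\hat\phi]\le2P_\pm[\phi]$. If $\gamma$ is the identity on $I_1$, then $\phi=U(\gamma)^*\psi$ has $\hat\phi=\hat\psi$. With $g=1-\sin\theta$, we conclude that
\begin{equation}\label{eq:bd}
P_-[\hat\psi]\le2T(\gamma_*g)[\psi]+2r(\gamma,g).
\end{equation}

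We choose $\gamma$ so that $\gamma_*g$ is small near $\theta=\pi$. In the coordinate $y=\tan(\theta/2+\pi/4)$ we have $g\,\partial_\theta=\partial_y$ and $I_1=\{y>0\}$, and $\theta=\pi$ is the point $y=-1$. Fix smooth functions $m,\varphi:\R\to[0,1]$ such that $m=0$ near $-1$, $m=1$ outside $[-2,-1/2]$, and $\varphi\neq0$ is supported in $[-2,-1]$. Put
\[
m_\eps(y)=m(y)+\eps(1-m(y))+\varphi(y/L).
\]
For $L\ge2$ the last term contributes $-L\int\varphi/(1+\varphi)$ to $\int(1/m_\eps-1)\,dy$, while the remaining contribution tends to $+\infty$ as $\eps\to0$. So for small $\eps$ we can choose $L\ge2$ for which this integral vanishes. Then $\gamma^{-1}(y)=\int_0^ydu/m_\eps(u)$ defines a diffeomorphism which is the identity outside a compact subset of $\{y<0\}$, and $\gamma_*g=m_\eps g$.

The functions $m_\eps g$ are bounded in $C^2$ of the circle, uniformly in $\eps$. Indeed, on the support of $\varphi(y/L)$ its $j$-th derivative in $\theta$ is $O(L^j)$, while that of $g$ is $O(L^{j-2})$, for $j\le2$. Moreover, $m_\eps\le2$ everywhere and $m_\eps=\eps$ on a fixed neighbourhood of $\theta=\pi$. Hence
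\[
0\le m_\eps g\le C(1+\cos\theta)+2\eps .
\]
Lemma \ref{lem:qei} now gives $r(\gamma,g)\le C$ and $T(m_\eps g)\le CP+2\eps H+C$, uniformly in $\eps$. Letting $\eps\to0$ in \eqref{eq:bd} yields $P_-[\hat\psi]\le C(P[\psi]+1)$.

The mirror image of this construction bounds $P_+[\hat\psi]$. Finally, $2H$ is the form sum of $P_+$ and $P_-$, because they agree on $\mathcal D$, where $H$ is essentially self-adjoint.
\end{proof}

The next step uses the discreteness of the spectrum.

\begin{step}\label{step:small}
For each $\delta>0$ there is $t_\delta\ge1$ with the following property. If $E\ge1$ and $\psi$ is a unit vector with $H[\psi]<\infty$ and $P[\psi]\le E$, then
\[
\norm{(\omega_\psi-\omega)|_{\A(I_{e^{-t}})}}\le\delta^2\qquad\text{for }t=t_\delta+\log E .
\]
\end{step}

\begin{proof}
Since $U(\delta_s)PU(\delta_s)^*=e^{-s}P$, a dilation reduces the claim to $E=1$. In that case $H[\hat\psi]\le C$ by Step \ref{step:energy}. As $H$ has compact resolvent, the states $\omega_\psi|_M=\omega_{\hat\psi}|_M$ lie in a fixed norm compact subset of $\LL^1$. The contractions $\Phi_t$ converge to the map $\rho\mapsto\rho(1)\omega$ pointwise on the dense subspace $\LL^2$, hence uniformly on compact subsets of $\LL^1$.
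\end{proof}

For the third step we need the inequality of Audenaert et al.\ \cite{aud}, proved for von Neumann algebras by Ogata \cite{ogata}. For positive $\rho,\tau\in L^1(M)$ and $0<\vartheta<1$,
\begin{equation}\label{eq:chernoff}
\tr[\rho^{1-\vartheta}\tau^\vartheta]\ge\inf_{0\le a\le1}\big(\rho(1-a)+\tau(a)\big).
\end{equation}
A vector which is exactly the vacuum outside an interval is controlled by its modular energy; this is the principle behind \cite{longo}. We reduce a general state approximately to that situation. The value $\pi$ of the constant below is what later gives the threshold $1/2$.

\begin{step}\label{step:nash}
For each $\eps>0$ there is $C_\eps$ such that, for every normal state $\rho$ on $M$ and every $0<\vartheta<1$,
\begin{equation}\label{eq:nash}
-\log\tr[\rho^{1-\vartheta}\sigma^\vartheta]\le\vartheta(\pi+\eps)H[\rho^{1/2}]+C_\eps .
\end{equation}
\end{step}

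\begin{proof}
It suffices to take $\eps<1/2$ and to obtain $\pi+O(\eps)$ in place of $\pi+\eps$. Let $\xi=\rho^{1/2}$, with $H[\xi]<\infty$. Since $J\xi=\xi$ and $J\Delta J=\Delta^{-1}$, we have $(\log\Delta)[\xi]=0$, that is, $P[\xi]=H[\xi]$. Put
\[
R=1+\eps,\qquad g=\pi R(1+\cos\theta)+\eps,\qquad Q=T(g)\ge0,
\]
and fix $k\ge2$ so large that $g\le2\eps$ on $I_{k/2}'$. Let $N=\A(I_k)\supset M$.

\smallskip
\emph{A reference vector.} The modular Hamiltonian of $(\A(I_R),\Omega)$ is $T(g_R)$, where $g_R$ is the vector field $\pi R^{-1}(R^2-x^2)\partial_x$. Define
\[
\gamma(x)=x\,(k/R)^{\varphi(|x|)},
\]
where $\varphi$ is smooth and nondecreasing, vanishes on $[0,R-b]$, equals $1$ on $[R,\infty)$, and satisfies $(R-x)\varphi'(x)\le b$. Such a function exists for each $b\in(0,\eps)$, because $\int^Rdx/(R-x)$ diverges. On $R-b\le|x|\le R$ we have $\gamma'(x)(R^2-x^2)=O(b)$. So for small $b$ we get $\gamma'(x)\pi R^{-1}(R^2-x^2)\le\pi R$ for all $x$, and hence $\gamma_*g_R\le g$.

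The map $\gamma$ is the identity on $I_1$ and a dilation on $I_R'$. Therefore $\Omega_0=U(\gamma)\Omega$ induces the vacuum state both on $M$ and on $N'$. It is cyclic and separating for $N$, with modular operator $e^{-K}$, where $K=T(\gamma_*g_R)+r(\gamma,g_R)$. There is $C_1$, depending on $\eps$, such that
\begin{equation}\label{eq:KQ}
K[\phi]\le Q[\phi]+C_1\norm\phi^2,\qquad\norm{K\phi}\le C_1(\norm{Q\phi}+\norm\phi)\qquad(\phi\in\operatorname{dom}Q).
\end{equation}
The first bound is Lemma \ref{lem:qei}. The second follows from Proposition \ref{prop:net}(3), since a diffeomorphism conjugates $Q$ to a positive multiple of $H$ plus a constant.

Fix $0<\nu\le\eps/8$ with $6C_1\nu\le\eps$, and let $\delta=\nu e^{-1/(2\nu^2)}$. Put $E=H[\xi]+E_0$ and $t=t_\delta+\log E$, where $E_0\ge1$ will be large and independent of $\xi$.

\smallskip
\emph{Magnification.} In the coordinate $y=k/(2x)$ we have $I_k'=\{|y|<1/2\}$ and $I_{k/2}'=\{|y|<1\}$. Fix smooth even functions $f_1,f_2\ge0$ as follows. The function $f_1\le1$ equals $1$ for $|y|\le1/2$ and vanishes for $|y|\ge2/3$. The function $f_2$ has integral $1$ and is supported in $2/3<|y|<1$. Define $\eta$ by $\eta(0)=0$ and
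\[
\frac{d\eta}{dy}=e^{-tf_1(y)}+f_2(y)\int(1-e^{-tf_1}).
\]
This diffeomorphism is the identity on $I_{k/2}\supset I_1$, and is the dilation $y\mapsto e^{-t}y$ on $I_k'$. In the angular coordinate, $\eta'\le C_0$ for an absolute constant $C_0$, and $|\eta''/\eta'|\le C_\eps t$. Since $(\eta_*g)'\circ\eta=g'+g\eta''/\eta'$, it follows that
\[
|(\eta_*g)'|\le C_\eps t,\qquad\mathcal I(\eta_*g)\le C_\eps t^2,\qquad\eta_*g+\eps\le g_1:=g+(2C_0+1)\eps .
\]
In particular $\mathcal I(g_1-\eta_*g)\le C_\eps t^2$. Let $\chi=U(\eta)^*\xi$. By Lemma \ref{lem:qei} and $P[\xi]=H[\xi]$,
\[
Q[\chi]\le T(g_1)[\xi]+C_\eps t^2\le E':=\big(\pi R+(2C_0+3)\eps\big)E,
\]
provided that $E_0$ is large.

The vector $\chi$ induces $\rho$ on $M$. By Step \ref{step:small} and $J\xi=\xi$, the state $\omega_\xi$ is within $\delta^2$ of the vacuum on $\A(I'_{e^t})$. Hence $\omega_\chi$ is within $\delta^2$ of the vacuum on $N'$. The Powers--Størmer inequality for $(N',\Omega_0)$ gives a contraction $v\in N$ with
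\begin{equation}\label{eq:close}
\norm{\chi-v\Omega_0}\le\delta .
\end{equation}

\smallskip
\emph{The distribution of $K$.} We want to apply Markov's inequality to $K$, so we must control its negative part. Since $\int_0^\infty\norm{1_{Q>\Lambda E'}\chi}^2d\Lambda\le1$, there is $\Lambda\in[1,e^{1/\nu^2}]$ such that $\chi_1=1_{Q\le\Lambda E'}\chi$ satisfies $\norm{\chi-\chi_1}\le\nu/\sqrt\Lambda$. By \eqref{eq:KQ},
\[
K[\chi_1]\le E'+C_1,\qquad\norm{K\chi_1}\le2C_1\sqrt\Lambda\,E' .
\]
Also $\norm{e^{-K/2}v\Omega_0}=\norm{v^*\Omega_0}\le1$. Together with \eqref{eq:close}, this gives for large $E_0$
\[
\norm{1_{K<-\eps E'}\chi_1}\le\frac\nu{\sqrt\Lambda}+\delta+e^{-\eps E'/2}\le\frac{3\nu}{\sqrt\Lambda}.
\]
By Cauchy--Schwarz, $K_-[\chi_1]\le\eps E'+6C_1\nu E'\le2\eps E'$. So $K_+[\chi_1]\le(1+3\eps)E'$ for large $E_0$. Set $L=(1+3\eps)E'/(1-\eps)$. Then $\norm{1_{K>L}\chi_1}^2\le1-\eps$, and therefore
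\[
\norm{1_{K\le L}\chi}\ge1-\sqrt{1-\eps}-\nu\ge\frac\eps2-\nu .
\]

\smallskip
\emph{Testing.} Let $a\in M$, $0\le a\le1$, and write $\chi=(1-a)\chi+a(\chi-v\Omega_0)+av\Omega_0$. We have
\[
\norm{1_{K\le L}\,av\Omega_0}\le e^{L/2}\norm{e^{-K/2}av\Omega_0}=e^{L/2}\norm{v^*a\Omega_0}\le e^{L/2}\omega(a)^{1/2}.
\]
Consequently $\rho(1-a)^{1/2}+e^{L/2}\omega(a)^{1/2}\ge\eps/2-\nu-\delta\ge\eps/4$. Inequality \eqref{eq:chernoff} with $\tau=e^L\sigma$ now gives $e^{\vartheta L}\tr[\rho^{1-\vartheta}\sigma^\vartheta]\ge\eps^2/32$. Since $L=(\pi+O(\eps))(H[\xi]+E_0)$, the step is proved.
\end{proof}

To use \eqref{eq:nash} we must compare the decay of $\LL^p$ norms with the form of $H$. Classically this is the Stroock--Varopoulos inequality; see \cite{oz} for its role in the quantum setting. Here it follows from Harnack's inequality. For a normal state $\rho$ on $M$, let $\rho_{(p)}=\sigma^{1/2p'}\rho^{1/p}\sigma^{1/2p'}$. Every positive element of norm one in $\LL^p$ has this form, and $\rho_{(p')}$ is its norming functional.

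\begin{lemma}\label{lem:sv}
For $1<p<\infty$ and $u\ge0$,
\[
1-\langle\rho_{(p')},\Phi_u\rho_{(p)}\rangle\ge\sin(\pi/p)\,(1-e^{-uH})[\rho^{1/2}].
\]
\end{lemma}

\begin{proof}
Both sides are norm continuous in $\rho$, so we may assume that $\rho$ is regular. On the strip $0<\re z<1$ let $x(z)=w(z/2)w(\bar z/2)^*=\sigma^{-z/2}\rho^z\sigma^{-z/2}\in M$. Then $\norm{x(z)}_{1/\re z}=1$. So $G(z)=\langle x(1-z),\Phi_ux(z)\rangle$ is analytic, with $|G|\le1$ and $G(1-z)=G(z)$. The bounded harmonic function $v=1-\re G\ge0$ is the Poisson integral of its boundary values. At a real point $\vartheta$, the kernels of the two boundary lines are $\mathsf P_\vartheta$ and $\mathsf P_{1-\vartheta}$, where
\[
\mathsf P_\vartheta(t)=\frac{\sin\pi\vartheta}{2(\cosh\pi t+\cos\pi\vartheta)},\qquad\frac{\mathsf P_\vartheta+\mathsf P_{1-\vartheta}}2\ge\sin(\pi\vartheta)\,\mathsf P_{1/2}.
\]
Hence $v(\vartheta)=\frac12(v(\vartheta)+v(1-\vartheta))\ge\sin(\pi\vartheta)\,v(1/2)$. Take $\vartheta=1/p$.
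\end{proof}

We can now run a differential inequality in the manner of Nash \cite{nash} and Gross \cite{gross}.

\begin{step}\label{step:bounded}
Let $1<q<\infty$ and $s>0$. Then $\Phi_s$ is bounded from $\LL^q$ to $\LL^r$ whenever
\begin{equation}\label{eq:range}
1<r<q\exp\Big(s\,\frac q\pi\sin\frac\pi q\Big).
\end{equation}
Moreover, for each $0<\varkappa<1$ there are $C,s_0$ such that, for all $r\ge2$,
\begin{equation}\label{eq:uniform}
\norm{\Phi_s}_{2\to r}\le C\qquad\text{if }s\ge s_0+\varkappa^{-1}\log r .
\end{equation}
\end{step}

\begin{proof}
Let $p=q'$ and $\zeta=q\sin(\pi/q)/(\pi+\eps)$, with $\eps$ so small that $r<qe^{\zeta s}$. Take a positive $x$ in the domain of the generator of $\Phi$ on $\LL^p$, with $\norm x_1=1$. Put $f(u)=\log\norm{\Phi_ux}_p$, and write $\Phi_ux=e^{f(u)}\rho_{(p)}$ for a state $\rho$ depending on $u$. Since $\norm{\Phi_ux}_1=1$, Step \ref{step:nash} gives
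\[
f(u)=-\log\tr[\rho^{1/p}\sigma^{1/q}]\le\frac{\pi+\eps}qH[\rho^{1/2}]+C_\eps .
\]
The norm of $\LL^p$ is continuously differentiable away from $0$. By Lemma \ref{lem:sv},
\[
f'(u)=\lim_{v\downarrow0}\frac{\langle\rho_{(q)},\Phi_v\rho_{(p)}\rangle-1}v\le-\sin(\pi/q)\,H[\rho^{1/2}]\le-\zeta\,(f(u)-C_\eps).
\]
Thus $f(s)\le\tau f(0)+C_\eps$ with $\tau=e^{-\zeta s}$. By homogeneity and density,
\begin{equation}\label{eq:mult}
\norm{\Phi_sx}_p\le C\norm x_p^\tau\norm x_1^{1-\tau}\qquad\text{for all positive }x\in\LL^p .
\end{equation}

Now let $x\in\LL^{r'}$ be positive with $\norm x_{r'}\le1$. Since \eqref{eq:mult} applies only to positive elements, we decompose a vector that represents $x$. We have $x=\xi\xi^*$, where $\xi=\sigma^{1/2r}y$ and $\norm y_{L^{2r'}}\le1$. So $\xi$ lies in the unit ball of the complex interpolation space $[\hs,M'\Omega]_{1/r}$. The standard bound on the $K$-functional gives operators $b_k\in M'$, $k\ge0$, with
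\[
\norm{\xi-b_k\Omega}+e^{-k/2}\norm{b_k}\le2e^{-k/2r}.
\]
Set $b_{-1}=0$, and let $x_k$ be the positive functional on $M$ defined by $(b_k-b_{k-1})\Omega$. Then
\[
\norm{x_k}_1\le Ce^{-k/r},\qquad\norm{x_k}_\infty\le Ce^{k-k/r},\qquad\norm{x_k}_p\le Ce^{k/q-k/r},
\]
the last by interpolation. By Cauchy--Schwarz, $x\le C\sum_k(1+k)^2x_k$. For positive $a\in M$, \eqref{eq:mult} therefore yields
\[
\langle\Phi_sa,x\rangle\le C\norm a_q\sum_k(1+k)^2e^{k(\tau/q-1/r)}\le C\norm a_q .
\]
Hence $\norm{\Phi_sa}_r\le C\norm a_q$ on the positive cone of $\LL^q$. A general element is a combination of four positive ones of no larger norm, so the first claim follows.

For \eqref{eq:uniform}, choose $q_0\ge2$ with $\frac{q_0}\pi\sin\frac\pi{q_0}>\varkappa$. Then $C_2=\norm{\Phi_1}_{q_0\to e^\varkappa q_0}$ is finite. Interpolation with $\LL^\infty$ gives $\norm{\Phi_1}_{q\to e^\varkappa q}\le C_2^{q_0/q}$ for $q\ge q_0$. Composing these bounds, $\norm{\Phi_n}_{q_0\to e^{\varkappa n}q_0}$ is bounded uniformly in $n$. Finally, \eqref{eq:range} shows that some $\Phi_s$ maps $\LL^2$ boundedly into $\LL^{q_0}$.
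\end{proof}

That a spectral gap upgrades boundedness to contractivity is an idea of Glimm \cite{glimm}. To avoid a loss in the exponent, we expand an even moment and bound each factor in terms of the distance to its nearest neighbour. This is modelled on moment estimates for Coulomb gases and imaginary chaos (see \cite{jsw}).

\begin{step}\label{step:contract}
Part (1) of Theorem \ref{thm:hyper} holds.
\end{step}

\begin{proof}
Choose $\varkappa\in(2\mu,1)$ and put $\nu=\mu/\varkappa<1/2$. We first show that, for a small $\delta>0$,
\begin{equation}\label{eq:even}
\norm{\Phi_s}_{2\to q}\le1\qquad\text{for every even integer }2\le q\le\delta e^{2\mu s}.
\end{equation}
Write $a=z+a_0$ with $z=\omega(a)$, so that $\norm a_2^2=|z|^2+\norm{a_0}_2^2$. Put $b=\Phi_sa_0$ and $\eps=e^{-\mu s}\norm{a_0}_2$. If $\delta\le e^{-\varkappa s_0}$ and $2\le r\le q$, then $s_r=s_0+\varkappa^{-1}\log r\le s$. By \eqref{eq:uniform} and $\mu\le\lambda$,
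\begin{equation}\label{eq:br}
\norm b_r\le C\norm{\Phi_{s-s_r}a_0}_2\le Cr^\nu\eps\qquad(2\le r\le q).
\end{equation}
If $\norm{a_0}_2\ge|z|$, this gives $\norm{\Phi_sa}_q\le|z|+C\sqrt\delta\norm{a_0}_2\le\norm a_2$ as soon as $C\sqrt\delta\le\sqrt2-1$. We may thus assume that $z=1$ and $\norm{a_0}_2\le1$.

Expand
\[
\norm{1+b}_q^q=\tr\big[\big((1+b^*)\sigma^{1/q}(1+b)\sigma^{1/q}\big)^{q/2}\big]
\]
according to the number $m$ of factors $b$ or $b^*$. The term $m=0$ equals $1$, and those with $m=1$ vanish. A term with $m\ge2$ has the form $\tr[b_1\sigma^{g_1}\cdots b_m\sigma^{g_m}]$, where $b_j\in\{b,b^*\}$ and the gaps $g_j$ are positive multiples of $1/q$ with sum $1$. Each sequence of gaps occurs at most $q$ times.

Let $d_j=\min\{g_{j-1},g_j\}\in[1/q,1/2]$, with cyclic indices. Attach $\sigma^{d_j/2}$ to both sides of $b_j$. Hölder's inequality and \eqref{eq:br} bound the term by
\[
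\prod_j\norm b_{1/d_j}\le(C\eps)^m\prod_j(g_{j-1}^{-\nu}+g_j^{-\nu}).
\]
The last product is a sum of $2^m$ monomials $\prod_jg_j^{-\nu n_j}$, with $n_j\in\{0,1,2\}$ and $\sum_jn_j=m$.

We sum one such monomial over the gaps. Some gap $g_i$ is at least $1/m$; it is determined by the others and contributes at most $m^{\nu n_i}$. Insert the factor $\exp(m-m\sum_{j\ne i}g_j)\ge1$ and sum over the other gaps freely. Because $\nu n_j\le2\nu<1$,
\[
\sum_{g\in\{1/q,2/q,\dots\}}g^{-\nu n_j}e^{-mg}\le q\int_0^\infty g^{-\nu n_j}e^{-mg}dg\le Cq\,m^{\nu n_j-1}.
\]
The terms of order $m$ therefore add up to at most
\[
(C\eps)^m\cdot q\cdot2^m\cdot m\,e^m(Cq)^{m-1}m^{\nu m-m+1}\le(C_3q\eps)^mm^{-m/2}.
\]
For $y\ge0$ one has $\sum_{m\ge2}y^mm^{-m/2}\le3(e^{y^2}-1)\le e^{3y^2}-1$, as follows by using $y^{2k+1}\le y^{2k}+y^{2k+2}$ in the odd terms. Hence, for small $\delta$,
\[
\norm{1+b}_q\le\exp(3C_3^2q\eps^2)\le\exp\big(3C_3^2\delta\norm{a_0}_2^2\big)\le(1+\norm{a_0}_2^2)^{1/2}.
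\]
This proves \eqref{eq:even}. As the norms increase with $q$, we obtain $\norm{\Phi_s}_{2\to q}\le1$ for $q=1+C_\mu^{-1}e^{2\mu s}$, with $C_\mu=4/\delta$.

It remains to find $\kappa$. Fix one admissible $\mu$, and choose $s_1$ so large that $C_\mu^{-1}e^{2\mu s}\ge\max\{3,e^{s/s_1}\}$ for all $s\ge s_1$. The operator $e^{-zs_1H}$ is unitary on $\LL^2$ for $\re z=0$, and is a contraction from $\LL^2$ to $\LL^4$ for $\re z=1$. For $s\le s_1$, Stein interpolation gives $\norm{\Phi_s}_{2\to q}\le1$ with
\[
q-1=\frac{2+s/s_1}{2-s/s_1}\ge e^{s/s_1}.
\]
So $\kappa=1/(2s_1)$ works for all $s$.
\end{proof}

We now return to entropies. For matrices and $q=1$, the next step can be obtained from Lieb's triple matrix inequality, along the lines of \cite{clp}. For general algebras we apply directly the interpolation argument that underlies the proof of that inequality in \cite{sbt}. The weighted norms of a subalgebra $N_j$ refer to the restriction of $\omega$ to it.

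\begin{step}\label{step:entropy}
Let $N$ be a von Neumann algebra with a faithful normal state $\omega$, and let $N_1,N_2$ be commuting von Neumann subalgebras. Suppose that $1<p<\infty$, $1\le q<\infty$, and
\[
\norm{ab}_{q,N}\le\norm a_{p,N_1}\norm b_{p,N_2}\qquad\text{for all positive }a\in N_1,\ b\in N_2 .
\]
Then every normal state $\rho$ on $N$, with restrictions $\rho_j$, satisfies
\begin{equation}\label{eq:bl}
\ent{\rho_1}{\omega_1}+\ent{\rho_2}{\omega_2}\le\frac pq\,\ent\rho\omega .
\end{equation}
\end{step}

\begin{proof}
By Lemma \ref{lem:approx} and lower semicontinuity of the left side, we may assume that $\rho$ is regular. Let $w,w_1,w_2$ be the cocycles on $N,N_1,N_2$, and put
\[
X(z)=w(z/2q)^{-1}\,w_1(z/2p)\,w_2(z/2p),\qquad G(z)=\rho(X(z)).
\]
The function $G$ is bounded and continuous on $|\re z|\le1$ and analytic inside. For $\re z=0$ the operator $X(z)$ is unitary, so $|G(z)|\le1$.

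Let $\re z=1$. The positive operators $a=w_1(z/2p)w_1(z/2p)^*$ and $b=w_2(z/2p)w_2(z/2p)^*$ satisfy $\norm a_{p,N_1}=\norm b_{p,N_2}=1$. Indeed, $\sigma_1^{1/2p}a\,\sigma_1^{1/2p}$ is a modular translate of $\rho_1^{1/p}$, and similarly for $b$. By Cauchy--Schwarz, the commutativity of $N_1$ with $N_2$, and Hölder's inequality,
\[
|G(z)|^2\le\rho(X(z)X(z)^*)=\tr\big[\rho^{1-1/q}\,\sigma^{z/2q}\,ab\,\sigma^{\bar z/2q}\big]\le\norm{ab}_{q,N}\le1 .
\]
The three lines theorem gives $|G|\le1$ on $0\le\re z\le1$. Since $G(0)=1$,
\[
0\ge2G'(0)=\frac1p\big(\ent{\rho_1}{\omega_1}+\ent{\rho_2}{\omega_2}\big)-\frac1q\ent\rho\omega .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1) and Theorem \ref{thm:hyper}(2)]
Take $A=I_{e^{-\ell}}$ and $B=I_1'$. The vacuum is faithful on $N=\A(A)\vee\A(B)$, because $A\cup B$ lies in an interval. Positive elements of $\A(A)$ and $\A(B)$ have the form $a=\Phi_\ell(a_0)$ and $b=Jb_0J$, with $a_0,b_0\in M$ positive and with the same weighted norms as $a,b$ have in their own algebras. Let $p=q(\ell/2)'$. By Step \ref{step:contract} and duality, $\Phi_{\ell/2}$ is a contraction from $\LL^p$ to $\LL^2$. Therefore
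\[
\norm{ab}_{1,N}=\omega(ab)=\langle\Phi_{\ell/2}a_0,\Phi_{\ell/2}b_0\rangle\le\norm{a_0}_p\norm{b_0}_p .
\]
Step \ref{step:entropy} gives $\alpha(\ell)\le p=1+\min\{e^{-\kappa\ell},C_\mu e^{-\mu\ell}\}$.

Next apply Step \ref{step:entropy} with $N=M$, $N_1=\Phi_s(M)$, $N_2=\mathbb C$, $p=2$ and $q=q(s)$. This gives $\ent{\rho\circ\Phi_s}\omega\le\frac2{q(s)}\ent\rho\omega$, and $2/q(s)\le\min\{e^{-\kappa s},2C_\mu e^{-2\mu s}\}$.
\end{proof}

In the last step we test superadditivity to second order around the vacuum. This involves the modular operator of two intervals, for which no general formula is available. We avoid it by using a pair of variational bounds.

\begin{step}\label{step:lower}
Part (2) of Theorem \ref{thm:main} holds.
\end{step}

\begin{proof}
Let $\Pi$ be the spectral projection of $H$ at $\lambda$, and put $\eps=e^{-\lambda\ell}$.

\smallskip
\emph{Expansion of the state.} For $a,b\in M$ define
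\[
\omega_\ell(a\otimes JbJ)=\omega(\Phi_\ell(a)JbJ)=(b,e^{-\ell H}a)_{\LL^2},\qquad Z(a\otimes JbJ)=(b,\Pi a)_{\LL^2}.
\]
In an eigenbasis of $H$, each eigenvector contributes a normal product functional of norm at most one, multiplied by the corresponding eigenvalue of $e^{-\ell H}$. By the trace condition, for large $\ell$ the functional $\omega_\ell$ is a normal state on the factor $\mathcal R=M\bar\otimes M'$, and
\begin{equation}\label{eq:expansion}
\omega_\ell=\omega_\infty+\eps Z+o(\eps)\quad\text{in norm},\qquad\omega_\infty=\omega\otimes\omega .
\end{equation}
The GNS representation identifies $(\mathcal R,\omega_\ell)$ with $(\A(A)\vee\A(B),\omega)$.

Let $\Omega_\ell,\Omega_\infty\in L^2(\mathcal R)$ be the square roots of these states. Then
\begin{equation}\label{eq:hellinger}
\norm{\Omega_\ell-\Omega_\infty}^2=o(\eps).
\end{equation}
Indeed, approximate $Z$ in norm by a Hermitian $Z'$ with $\pm Z'\le C\omega_\infty$. By operator monotonicity, $(\omega_\infty+\eps Z')^{1/2}$ is within $O(\eps)$ of $\Omega_\infty$. By Powers--Størmer, its squared distance from $\Omega_\ell$ is at most $\eps\norm{Z-Z'}+o(\eps)$.

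\smallskip
\emph{Reduction to variances.} Let $0\neq a=a^*\in M$ with $\omega(a)=0$, and put $h=a\otimes1+1\otimes JaJ$. With $\alpha=\alpha(\ell)$, the definition of $\mathcal F$ gives $\mathcal F_{\omega_\ell}(th)\le\frac2\alpha\mathcal F_\omega(\alpha ta)$, where $\mathcal F_\omega$ is computed on $M$. Proposition \ref{prop:entropy}(3) yields
\begin{equation}\label{eq:var}
V_{\omega_\ell}(h)\le2\alpha V_\omega(a)=\alpha V_{\omega_\infty}(h).
\end{equation}
It is thus enough to find one $a$ with $\liminf\eps^{-1}(V_{\omega_\ell}(h)-V_{\omega_\infty}(h))>0$. We take $a$ with spectrum in $(-\delta,\delta)$ for the modular group, with $\delta$ to be fixed below.

\smallskip
\emph{Linearization.} There is a probability measure $\mathsf m$ on $(0,\infty)$ such that $\int_0^1t^u\,du=\int\frac{(1+s)t}{s+t}\,d\mathsf m(s)$. Writing $\Delta_\ell$ for the modular operator of $\omega_\ell$, we get
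\[
V_{\omega_\ell}(h)=\int(1+s)W_\ell(s)\,d\mathsf m(s),\qquad W_\ell(s)=\frac{\Delta_\ell}{s+\Delta_\ell}[h\Omega_\ell].
\]
For $y,z\in\mathcal R$ with $y+z=h$, and $y'\in\mathcal R'$, let
\[
Y_+=y^*y+s^{-1}zz^*,\qquad Y_-=y'^*h+hy'-y'^*y'-s\,y'y'^* .
\]
Recall that $\norm{\Delta_\ell^{1/2}z\Omega_\ell}=\norm{z^*\Omega_\ell}$ and $\norm{\Delta_\ell^{-1/2}y'\Omega_\ell}=\norm{y'^*\Omega_\ell}$. Completing squares gives
\[
Y_-[\Omega_\ell]\le W_\ell(s)\le Y_+[\Omega_\ell],
\]
with equality throughout if $y\Omega_\ell=y'\Omega_\ell=\Delta_\ell(s+\Delta_\ell)^{-1}h\Omega_\ell$. Choose $y,y'$ so that this holds for $\ell=\infty$. As $h$ has compact modular spectrum for $\omega_\infty$, such operators are obtained by averaging over the modular group, and
\[
\norm y,\ \norm{y'}\le\frac C{1+s},\qquad\norm z\le\frac{Cs}{1+s},\qquad\norm{Y_\pm}\le\frac C{1+s}.
\]
The operator
\[
Y_+-Y_-=(y-y')^*(y-y')+s^{-1}(z-sy')(z-sy')^*
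\]
is positive and has zero expectation in $\Omega_\infty$, so it annihilates $\Omega_\infty$. Its expectation in $\Omega_\ell$ is thus at most $C(1+s)^{-1}\norm{\Omega_\ell-\Omega_\infty}^2$. By \eqref{eq:expansion} and \eqref{eq:hellinger},
\begin{equation}\label{eq:linear}
V_{\omega_\ell}(h)=V_{\omega_\infty}(h)+\eps\int(1+s)Z(Y_+)\,d\mathsf m(s)+o(\eps).
\end{equation}

\smallskip
\emph{The first order term.} We have $y=a_s\otimes1+1\otimes Ja_sJ$, where $a_s\Omega=\Delta(s+\Delta)^{-1}a\Omega$. Let $F=1_{(-\delta,\delta)}(\log\Delta)$. In $\LL^2$, the elements $(1+s)a_s$ and $(1+s^{-1})(a-a_s)$, as well as their adjoints, lie in the range of $F$ and within $O(\delta)\norm a_2$ of $a$. Since $Z$ vanishes on $M\otimes1$ and on $1\otimes M'$, only the cross terms of $Y_+$ contribute, and
\[
(1+s)Z(Y_+)=2(a,\Pi a)_{\LL^2}+O(\delta)\norm{F\Pi F}\,\norm a_2^2,
\]
with an absolute implied constant.

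For every $\delta>0$ we have $F\Pi F\ne0$. Indeed, a unit vector $e$ in the range of $\Pi$ is a lowest weight vector for the representation in Proposition \ref{prop:net}(4), so $(e,\Delta^{it}e)=(\cosh\pi t)^{-2\lambda}$. This function is positive and integrable. The spectral density of $\log\Delta$ in $e$ is therefore continuous and positive at $0$.

The finite rank operator $F\Pi F$ commutes with $J$ and annihilates $\Omega$. So it has a top eigenvector which is $J$-invariant and orthogonal to $\Omega$. Approximate this vector by self-adjoint elements of $M$ with mean zero, and average them over the modular group. This produces an admissible $a$ with $(a,\Pi a)_{\LL^2}\ge\frac12\norm{F\Pi F}\norm a_2^2$. For small $\delta$ the integral in \eqref{eq:linear} is then strictly positive, and \eqref{eq:var} finishes the proof.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:hyper} are now proved.

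\begin{remark}\label{rem:infinite}
Finiteness of \eqref{eq:clp} would imply $\omega(ab)\le C\omega(a)\omega(b)$ for positive $a\in\A(A)$ and $b\in\A(B)$. Taking $b=y^*y$ and using that $\A(B)\Omega$ is dense, we would get $\norm a\le C\omega(a)$ for all positive $a\in\A(A)$. This is impossible in an infinite dimensional algebra. In other words, \eqref{eq:clp} asks for $\Phi_\ell$ to map $\LL^1$ into $\LL^\infty$, which never happens. Superadditivity only needs a contraction from $\LL^p$ to $\LL^{p'}$ for some $p<2$.
\end{remark}

\begin{remark}
If $\lambda<1/2$, the exponent $2\lambda$ in Theorem \ref{thm:hyper} is optimal, with no trace condition. Take a state $\rho=1+a\in\LL^\infty$ with $\Pi a\ne0$. Then $e^{\lambda s}\Phi_sa\to\Pi a$ in $\LL^2$, hence in $\LL^1$. Pinsker's inequality gives $\liminf_se^{2\lambda s}\ent{\rho\circ\Phi_s}\omega>0$. By Step \ref{step:entropy}, the exponent $q(s)$ cannot grow faster than a multiple of $e^{2\lambda s}$ either.
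\end{remark}

\section{Conclusion}

For conformal field theories in one space dimension with discrete spectrum, the relative entropy with respect to the vacuum is superadditive on two separated intervals up to a factor smaller than $2$, which tends to $1$ with the distance. Hypercontractivity of the dilation semigroup takes the place of the multiplicative mixing condition, which fails in these theories. When $\lambda<1/2$ and the partition function is finite at some temperature, the lowest scaling dimension gives the exact rate.

Several questions remain. For $\lambda\ge1/2$, which includes all chiral nets, our upper bound has any exponent below $1/2$ while the lower bound has exponent $\lambda$, and we have not determined the exact order of $\alpha(\ell)-1$. The constants $\kappa$ and $C_\mu$ are not explicit, because Step \ref{step:small} rests on compactness. Finally, diffeomorphism covariance is essential to Steps \ref{step:energy} and \ref{step:nash}, so the argument covers neither higher dimensions nor critical lattice models before the continuum limit.

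\end{document}
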